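# The Price of Limited Price Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who is learning demand loses revenue because she does not know the demand curve, and loses more if she cannot change her price freely. We determine the second loss. Demand follows one of $K$ known models, the horizon is $T$, and at most $m\ge K-1$ price changes are allowed. We show that every pricing policy can be replaced by one that respects this limit while multiplying its regret, under each model, by
$$O_{K,m}\big((\log T)^{1/\lfloor m/(K-1)\rfloor}\big),$$
up to an additive term of order $T^{-2}$. The price set, demand curves and demand distributions are arbitrary, and the constant does not depend on them. A matching lower bound holds for every $K$ and $m$. Under a mild condition on the noise, $\Theta(\log\log T)$ price changes are necessary and sufficient to make the factor constant.

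*Key words:* revenue management, dynamic pricing, demand learning, switching constraints, instance optimality

## 1. Introduction

A marketplace for daily deals launches products with no sales history and is reluctant to reprice them. Cheung, Simchi-Levi and Wang (2017) met this situation at Groupon. They modeled it with $K$ candidate demand models and a limit of $m$ price changes in $T$ periods. They proved that the optimal regret has the order of the $m$-fold iterated logarithm $\log^{(m)}T$, and that $O(\log^*T)$ changes give bounded regret.

These results require each model to have an optimal price that is *discriminative*, meaning that all $K$ models predict different mean demands there. The seller then learns for free whenever she charges the right price. The constants also grow with the inverse square of the distance between the closest curves. Without discriminative optimal prices, the authors obtain regret $O(\log T)$ with $K-1$ changes, and show by an example that this order can be unavoidable.

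A manager who is considering such a limit has a more direct question. How much worse will she do than a seller who has the same information but no limit? The answer should apply to her own demand models and horizon, even if the curves cross or nearly coincide.

We answer this question. Put $q=\lfloor m/(K-1)\rfloor$. For fixed $K$, the worst-case factor by which the limit multiplies regret is as follows.

| Number of price changes | Factor |
|---|---|
| $m\le K-2$ | $\Omega(T)$ |
| fixed $m\ge K-1$ | $\Theta\big((\log T)^{1/q}\big)$ |
| $m=(K-1)\lceil\log_2\log T\rceil$ | $O(1)$, and $o(\log\log T)$ changes do not suffice |

The first row is elementary. The second is our main result and needs no assumption on the models. The third needs a condition on the noise, for which bounded likelihood ratios suffice. The upper bounds compare with an arbitrary policy under all $K$ models simultaneously, so they apply to the minimax policy and to the Bayes-optimal policy for any prior.

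Two consequences stand out. First, the number of price changes needed for near-optimality does not depend on the number of prices or on the distances between models. Second, the iterated logarithm does not describe the general case. We exhibit a fixed instance with Bernoulli demand on which bounded regret is attainable, but $m$ changes force regret at least $(\log T)^{1/q-o(1)}$.

The reason is that an uninformative optimal price can be approached by a ladder of experiments. Each rung buys information more cheaply than the last if the leading model is right, and is more dangerous if it is wrong. An unconstrained seller moves along the ladder as her log-likelihood ratio grows from $1$ to $\log T$. Each of the $K-1$ rival models can require its own ladder. A constrained seller therefore has only $q$ steps for one of them, and some step must multiply her evidence by $(\log T)^{1/q}$. Our upper bound shows that nothing worse can happen.

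Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the results, and Section 5 concludes.

## 2. Related Literature

Pricing with finitely many demand hypotheses goes back to Rothschild (1974). Harrison et al. (2012) and Tehrani et al. (2012) obtain bounded regret under informativeness conditions when prices can change freely. Lattimore and Munos (2014) study bounded regret in structured bandits, including the delicate case of uninformative optimal actions. Wagenmaker and Foster (2023) develop finite-time guarantees for instance-optimal learning without a switching limit.

After Cheung et al. (2017), limited price changes were studied for parametric demand with inventory (Chen and Chao 2019, Chen et al. 2020) and for nonparametric demand (Perakis and Singhvi 2024). For unstructured bandits with a fixed number of arms, $O(\log\log T)$ switches or batches give regret close to $\sqrt T$ (Cesa-Bianchi et al. 2013, Perchet et al. 2016, Gao et al. 2019). Perchet et al. also consider a competitive ratio for two arms, which is polynomial in $T$ for a fixed number of batches. Simchi-Levi and Xu (2023) determine the minimax regret for each switching budget up to logarithmic factors. Their exponent contains a floor function that counts passes through the arms, much as ours counts passes through the rival models. Xiong et al. (2023) obtain square-root regret with logarithmically many switches for general function classes.

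These papers analyze particular algorithms against the rate of a particular class. We compare with every policy on every finite class, whether its regret is bounded, logarithmic or polynomial. Guha and Munagala (2009) also compete with an optimal policy in the presence of switching costs, but they approximate reward rather than regret and assume independent arms. We know of no earlier bound on the regret ratio that is uniform over finite model classes with arbitrary action sets.

Several of our tools are classical. Testing a leading hypothesis against its rivals is due to Chernoff (1959), and tests with few stages were studied by Lorden (1983). Ratios of regret to information appear in Russo and Van Roy (2018), and the related trade-off with Hellinger distance appears in Foster et al. (2021). Geometric thresholds are standard in batched bandits. Lemmas 2 and 5 are maximal inequalities in the style of Lenglart (1977) and Barron (1985). Our lower bounds use changes of measure, as does that of Cheung et al.

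## 3. Problem Formulation

In period $t=1,\dots,T$ the seller offers a price $P_t$ from a Borel set $\mathcal P\subset\mathbb R_+$ and observes demand $X_t$. Supply is unlimited. Under model $k\in\{1,\dots,K\}$, given the past and $P_t=p$, demand has a known density $f_k(\cdot\mid p)$ with mean $d_k(p)\ge0$. Densities may be taken with respect to the average of the $K$ laws at $p$, so their existence is no restriction. All functions are assumed measurable. Throughout, $K\ge2$ and $T\ge3$.

Write $r_k(p)=p\,d_k(p)$, $r_k^*=\sup_p r_k(p)$ and $r^*=\max_k r_k^*$, where $0<r^*<\infty$. The *gap* of a price is $\Delta_k(p)=r_k^*-r_k(p)\in[0,r^*]$.

### 3.1. Pricing Policies

A policy chooses $P_t$ from the past observations and a random seed. Let $\mathcal F_t$ be generated by the seed and the first $t$ periods, so that $P_t$ is $\mathcal F_{t-1}$-measurable. Define
$$\mathrm{Regret}^\pi_k=\mathbb E^\pi_k\sum_{t=1}^T\Delta_k(P_t).$$
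An *$m$-change policy* has $P_t\ne P_{t-1}$ at most $m$ times, almost surely under every model. A *run* is a maximal block of consecutive periods with the same price.

**Definition 1.** The *price of limited experimentation* $\rho(K,m,T)$ is the infimum of the numbers $\rho$ with the following property. For every instance with $K$ models and every policy $\pi$, some $m$-change policy $\pi'$ satisfies
$$\mathrm{Regret}_k^{\pi'}\le\rho\,\mathrm{Regret}_k^\pi+r^*/T^2\qquad\text{for all }k.\tag{1}$$

### 3.2. Notations

Logarithms are natural unless a base is shown. The likelihood of model $k$ is $W_k(t)=\prod_{s\le t}f_k(X_s\mid P_s)$. We write $\mathrm{KL}(i,j;p)$ for the Kullback–Leibler divergence $\int f_i\log(f_i/f_j)$ at price $p$. For $\theta\ge2$, let
$$\psi_\theta(i,j;p)=1-\int f_i(\cdot\mid p)^{1-1/\theta}f_j(\cdot\mid p)^{1/\theta}.$$
This lies in $[0,1]$ and vanishes exactly when the two laws agree. In particular, $\psi_2=\frac12\int(\sqrt{f_i}-\sqrt{f_j})^2$ is the squared Hellinger distance.

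The process $Y_t=(W_j(t)/W_i(t))^{1/\theta}$ satisfies $\mathbb E_i[Y_t\mid\mathcal F_{t-1}]=Y_{t-1}(1-\psi_t)$, where $\psi_t=\psi_\theta(i,j;P_t)$. Telescoping gives, for each stopping time $\sigma$,
$$\mathbb E_i\sum_{\sigma<t\le T}Y_{t-1}\psi_t\le\mathbb E_i[Y_\sigma;\ \sigma\le T].\tag{2}$$
The same bound holds for any nonnegative process with $\mathbb E_i[Y_t\mid\mathcal F_{t-1}]\le Y_{t-1}(1-\psi_t)$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $y$ with probability at most $1/y$.

## 4. Main Results: Upper and Lower Bounds on the Regret Ratio

### 4.1. Upper Bound

**Theorem 1.** *Let $m\ge K-1$ and $q=\lfloor m/(K-1)\rfloor$. For an absolute constant $C$,*
$$\rho(K,m,T)\le C\,Km\big((\log T)^{1/q}+\log K\big).$$

The proof uses the policy cPC ("compressed price changes") of Algorithm 1. Its parameters are
$$x=\max\{2,(\log T)^{1/q}\},\qquad\theta_n=2x^n,\qquad L_n=2\theta_n+\log K\qquad(0\le n\le q).$$

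---

**Algorithm 1.** Policy cPC

**Input:** a policy $\pi$, an integer $q\ge1$, and a probability vector $\lambda$ on the models. Ties are broken by smallest index.

**(Planning)** For each model $i$:

1. Simulate $\pi$ once for $T$ periods under model $i$. Let $P^i_t$ be the simulated prices, and let $\Lambda^{ik}_t$ be the value of $\log(W_i(t)/W_k(t))$ on this path. Put
$$c^{ik}_t=\lambda_k e^{-\Lambda^{ik}_{t-1}}\Delta_k(P^i_t),\qquad c^i_t=\sum_k c^{ik}_t.$$
2. Let the *earning price* $p_i$ be the price of a period minimizing $c^i_t$.
3. For $j\ne i$ and $0\le n<q$, let $\tau^{ij}_n$ be the first $t\le T$ with $\Lambda^{ij}_t\ge\theta_n$, or $\infty$ if there is none. Put $\tau^{ij}_q=\infty$.
4. If $\tau^{ij}_n<\infty$, minimize $c^i_t/\psi_{\theta_n}(i,j;P^i_t)$ over the periods $t\le\tau^{ij}_n$ with positive denominator. Call the minimum $a_{ijn}$, and call the price of the minimizing period the *test price* $p_{ijn}$. Otherwise put $a_{ijn}=0$.

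**(Selling)** Compute likelihoods from real sales only. The *level* $\ell_j(t)$ of model $j$ is the largest $n\in\{1,\dots,q\}$ such that $\max_kW_k(s)\ge e^{L_n}W_j(s)$ for some $s\le t$. It is $0$ if there is no such $n$. Start with model $1$ as *leader*. In each period:

5. With $i$ the leader, choose $j\neq i$ minimizing $\tau^{ij}_{\ell_j}$. If the minimum is finite, offer $p_{ij\ell_j}$. Otherwise offer $p_i$.
6. Update the levels. If the leader no longer has the minimum level, replace it by a model that does.

---

Step 4 is almost surely well defined, because a period with zero denominator leaves $\Lambda^{ij}$ unchanged.

*Proof Idea of Theorem 1.* The seller uses a simulated price only when her real evidence against every model is ahead of the simulated evidence at the moment $\pi$ chose that price. This lets the simulated cost control the real cost. A test price is held until some level rises, which multiplies the evidence by about $x$. The main difficulty is that the true model may be neither the leader nor the rival under test. A triangle inequality shows that one of the two is then refuted quickly enough.

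The first two lemmas are proved in Appendix A.1.

**Lemma 1.** *At every price, (a) $\theta\,\psi_\theta(i,j)$ is nondecreasing in $\theta\ge2$, and (b) for all $i,j,k$,*
$$\psi_\theta(i,j)\le2\psi_\theta(k,j)+4\psi_2(k,i).$$

**Lemma 2.** *Under any policy, let $\tau(\theta)$ be the first time that $\log(W_i/W_j)\ge\theta$, where $\theta\ge2$. For every stopping time $\nu\le T$,*
$$\mathbb P_i(\tau(\theta)\le\nu)\le14\,\mathbb E_i\sum_{t\le\nu}\psi_\theta(i,j;P_t).$$

Let $V=\sum_k\lambda_k\mathrm{Regret}^\pi_k$. Changing measure from $i$ to $k$ in each term $c^{ik}_t$ gives
$$\mathbb E\sum_t c^i_t\le V.\tag{3}$$

**Lemma 3 (Cost of the plan).** *For all $i\ne j$ and $n<q$, we have $\mathbb E\,a_{ijn}\le14V$.*

*Proof.* Write $c_t=c^i_t$ and $\psi_t=\psi_{\theta_n}(i,j;P^i_t)$. Both are known before the demand of simulated period $t$. For $u>0$, let $\nu_u$ be the first $t\ge0$ such that $\psi_{t+1}>0$ and $c_{t+1}\le u\psi_{t+1}$, or $T$ if there is none. This is a stopping time, and $a_{ijn}>u$ implies $\tau^{ij}_n\le\nu_u$. By Lemma 2,
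$$\mathbb P(a_{ijn}>u)\le14\,\mathbb E\sum_{t\le\nu_u}\psi_t\le14\,\mathbb E\sum_{t\le T}\psi_t\,\mathbf 1\{c_t>u\psi_t\}.$$
Integrate over $u>0$ and apply (3). □

Put $\beta_0=1$ and $\beta_z=e^{-2\theta_z}$ for $z\ge1$. Ville's inequality for the ratios $W_j/W_k$ and a union bound show that, under any policy,
$$\mathbb P_k(\ell_k(T)\ge z)\le\beta_z.\tag{4}$$

**Lemma 4 (Time spent at a level).** *Under any policy, for $j\ne k$ and $0\le z\le n<q$,*
$$\mathbb E_k\sum_t\mathbf 1\{\ell_k(t-1)=z,\ \ell_j(t-1)\le n\}\,\psi_{L_{n+1}}(k,j;P_t)\le e^2\beta_z.$$

*Proof.* Let $Y=(W_j/W_k)^{1/L_{n+1}}$, and let $\sigma$ be the first $t\ge0$ with $\ell_k(t)=z$. At that time $W_j/W_k<e^{L_{z+1}}$, so $Y_\sigma\le e$. While $\ell_j\le n$ we have $W_k/W_j<e^{L_{n+1}}$, so $Y\ge1/e$. Now apply (2) and (4). □

*Proof of Theorem 1.*

**Step 1: the number of price changes.** Let $\Psi=\sum_j\ell_j-\min_j\ell_j$, the sum of the levels of the non-leaders. It is nondecreasing and lies in $\{0,\dots,q(K-1)\}$. Given the plan, the price depends only on the leader and the levels of the non-leaders. If the price changes while the leader stays, one of those levels has risen, so $\Psi$ has risen. If leader $i$ is replaced, then
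$$\Psi^{\rm new}>\sum_{j\ne i}\ell_j^{\rm new}\ge\Psi^{\rm old}.$$
Hence there are at most $q(K-1)\le m$ changes.

In Steps 2 and 3 we condition on the plan, which is independent of real demand, and fix the true model $k$.

**Step 2: the cost of one period.** Suppose that $\ell_k=z<q$ and that the offered price $p$ comes from period $s$ of the path of leader $i$. If $k\ne i$, the choice in step 5 of the algorithm ensures $s\le\tau^{ik}_z$, so $\Lambda^{ik}_{s-1}<\theta_z$. If $k=i$, then $\Lambda^{ik}_{s-1}=0$. In both cases,
$$\lambda_k\Delta_k(p)\le e^{\theta_z}c^{ik}_s.\tag{5}$$

**Step 3: the number of periods.** Let $N$ count the periods in which the algorithm selects the triple $(i,j,n)$ while $\ell_k=z<q$. In these periods $\ell_j=n$. Also $\ell_i\le z$, since the leader has the minimum level.

Put $n'=\max\{n,z\}$. Then $L_{n'+1}/\theta_n\le L_{z+1}/2$. Indeed, for $n<z$ this follows from $\theta_n\ge2$, and for $n\ge z$ the left side is at most $2x+\frac12\log K=L_1/2$. Lemma 1 therefore gives, at the price $p_{ijn}$,
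$$\psi_{\theta_n}(i,j)\le L_{z+1}\,\psi_{L_{n'+1}}(k,j)+2L_{z+1}\,\psi_{L_{z+1}}(k,i).$$
The first term vanishes if $k=j$, and the second if $k=i$. Applying Lemma 4 to each remaining term yields
$$\psi_{\theta_n}(i,j;p_{ijn})\,\mathbb E_kN\le3e^2L_{z+1}\beta_z.\tag{6}$$

**Step 4: summation.** We have $L_{z+1}\le x^zL_1$ and, since $x\ge2$,
$$\sum_{z\ge0}x^ze^{\theta_z}\beta_z\le e^2+\sum_{z\ge1}x^ze^{-2x^z}\le7.5.$$
There are three kinds of contribution to $\lambda_k\mathrm{Regret}_k$.

- By (5) and (6), a test price $p_{ijn}$ taken from period $s$ contributes at most $167L_1c^{ik}_s/\psi_{\theta_n}(i,j;p_{ijn})$ while $\ell_k<q$. The sum over $k$ is $167L_1a_{ijn}$.
- By (4) and (5), an earning price $p_i$ taken from period $s$ contributes at most $7.5\,Tc^{ik}_s$ while $\ell_k<q$. The sum over $k$ is at most $7.5\sum_tc^i_t$.
- Periods with $\ell_k=q$ contribute at most $\lambda_kr^*T\beta_q\le\lambda_kr^*/T^3$.

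Averaging over the plan and using (3), we obtain
$$\sum_k\lambda_k\mathrm{Regret}^{\rm cPC}_k\le167L_1\sum_{i\ne j}\sum_{n<q}\mathbb E\,a_{ijn}+7.5KV+r^*/T^3.\tag{7}$$
By Lemma 3, this is at most $\bar\rho V+r^*/T^3$, where $\bar\rho$ is the bound stated in the theorem.

**Step 5: all models at once.** Let $\mathcal C\subset\mathbb R^K$ consist of the vectors that are coordinatewise at least the regret vector of some $m$-change policy. This set is upward closed. It is convex because policies can be mixed using the seed. Put $w_k=\bar\rho\,\mathrm{Regret}^\pi_k+r^*/T^3$.

If $w$ were outside the closure of $\mathcal C$, a separating hyperplane would give a probability vector $\lambda$ with $\inf_{v\in\mathcal C}\lambda\cdot v>\lambda\cdot w$. This contradicts Step 4. So $w$ lies in the closure, and (1) follows because $T^{-3}<T^{-2}$. □

**Remark 1.** For a Bayesian seller with prior $\lambda$, Step 5 is unnecessary. Her plan requires just $K$ simulations of $\pi$.

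**Remark 2.** The proof uses only $0\le\Delta_k\le r^*$, and no relation between gaps and observations. It therefore applies to structured bandits and partial monitoring with $K$ candidate models. It also applies to episodic reinforcement learning with $K$ candidate environments, where a change of price becomes a change of the deployed policy.

### 4.2. Lower Bound

The next result shows that Theorem 1 is tight even for minimax regret.

**Theorem 2.** *Fix $K\ge2$ and $m\ge K-1$, and let $q=\lfloor m/(K-1)\rfloor$. There are $c,C>0$, depending only on $K$ and $m$, with the following property. For all large $T$, there is an instance with finitely many prices, decreasing demand curves and $r^*=1/2$ on which*

1. *some policy has regret at most $C$ under every model;*
2. *every $m$-change policy has regret at least $c(\log T)^{1/q}$ under some model.*

*Consequently, $\rho(K,m,T)=\Theta\big((\log T)^{1/q}\big)$.*

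*Proof Idea of Theorem 2.* Each model has a ladder of $q$ prices for each of its rivals, and no rung can be skipped cheaply. A price is cheap under only one model. For some true model, the seller therefore wastes $K-1$ runs before she knows which ladders to use. Including the final price, she needs $(q+1)(K-1)+1$ runs.

*Proof of Theorem 2.*

**The instance.** In this proof, let
$$x=\Big(\frac{\log T}{80}\Big)^{1/q},\qquad\eta=T^{-4/5},\qquad M_1=1,\qquad M_{n+1}=e^{4x^n}\quad(1\le n\le q).$$
Thus $M_{q+1}=T^{1/20}$. Take equally spaced prices in $[1,2]$. Label them as *test prices* $[i,j,n]$, for $i\ne j$ and $1\le n\le q$, and *final prices* $[i]$. Call $j$ the *target* of $[i,j,n]$. Define
$$g_k[i,j,n]=\begin{cases}x^{-n},&k=i,\\ M_n,&k\ne i,\end{cases}\qquad\Delta_k[i,j,n]=\eta\,g_k[i,j,n],\qquad\Delta_k[i]=\frac{M_{q+1}}T\mathbf 1\{k\ne i\}.$$
All gaps are at most $T^{-3/4}$. The curves $d_k(p)=(\frac12-\Delta_k(p))/p$ have exactly these gaps and are decreasing for large $T$.

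Demand at a final price is Bernoulli. Demand at a test price lies in $\{0,1,2,3\}$, and we call the values $2$ and $3$ *signals*. Their probabilities are $2\eta/3$ and $\eta/3$ respectively, except that these are swapped when the true model is the target. The probability of demand $1$ is chosen to give mean $d_k(p)$.

That probability is $1/(2p)+O(T^{-3/4})$. For the analysis, replace it at every price by $1/(2p)$, adjust the probability of $0$, and keep the gaps unchanged. The divergence between the original and modified laws is $O(T^{-3/2})$ per period. By the chain rule and Pinsker's inequality, the law of the whole history moves by $O(T^{-1/4})$ in total variation. The sum of the gaps never exceeds $T^{1/4}$, so every regret moves by $O(1)$. Supports are unchanged, and hence so is the class of $m$-change policies. We work with the modified laws from now on.

Let $G_k$ be the sum of $g_k(P_t)$ over periods with a signal, plus the sum of $\Delta_k(P_t)$ over periods at final prices. Then $\mathrm{Regret}_k=\mathbb E_kG_k$.

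**Part 1.** Put the models on trial in cyclic order. A trial of $i$ keeps a score $S_j$ for each $j\ne i$, starting at $0$. A signal with target $j$ adds $\log2$ to $S_j$ if it equals $2$, and subtracts $\log2$ otherwise. With $S=\min_jS_j$, repeat the following.

- If $S\le-\log(2K)$, abandon the trial and start the next one.
- If $S\ge8x^q$, commit to $[i]$ for the rest of the horizon.
- Otherwise take the least $n\ge1$ with $S<8x^n$, and perform a *cycle*: for each $j\ne i$, offer $[i,j,n]$ until one signal arrives.

Let $k$ be true and put $\gamma=2\sqrt2/3<1$. Regard the scores as random walks continued forever. After $s$ cycles, $\mathbb E_ke^{S_k/2}=\gamma^s$, and $\mathbb E_ke^{-S_j/2}=\gamma^s$ for $j\ne k$.

In a trial of $i\ne k$, each cycle or commitment adds at most $K\sqrt{2K}\,e^{S_k/2}$ to $G_k$, where $S_k$ is the score at its start. Summing over $s$, the trial has expected cost $O(1)$.

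In a trial of $k$, the expected number of cycles on rung $n$ is at most $K\sum_s\min\{1,e^{4x^n}\gamma^s\}=O(x^n)$. Each costs at most $Kx^{-n}$, so this trial also has expected cost $O(1)$. Each $e^{-S_j}$ is a martingale, so by Ville's inequality the trial is abandoned with probability at most $1/2$. The expected number of trials is therefore at most $2K$, which proves Part 1.

**Part 2.** Suppose an $m$-change policy has regret at most $R=x/(4K)$ under every model. We derive a contradiction for large $T$.

Let $\sigma$ be the first period by which $K-1$ distinct targets have been offered, or $T+1$ if there is none. Let $U$ be the set of models not targeted before $\sigma$, so $|U|\ge2$. Let $b\in U$ be the target of $P_\sigma$, or $\min U$ if $\sigma=T+1$. Let $N_0$ be the number of signals before $\sigma$.

Write $\mathbb P_0$ for the law under which the signal probabilities are never swapped. On $\{k\in U\}$, the history through the choice of $P_\sigma$ has the same law under $\mathbb P_0$ and $\mathbb P_k$. Each signal adds at least $1$ to $G_k$ for all but one $k$, and hence for some $k\in U$. It follows that
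$$\mathbb E_0N_0\le\sum_k\mathbb E_kG_k\le x/4.$$
Thus $\mathbb P_0(N_0\le x)\ge3/4$, and we can fix $k$ with
$$\mathbb P_k(b=k,\ N_0\le x)=\mathbb P_0(b=k,\ N_0\le x)\ge\frac3{4K}.\tag{8}$$

For $1\le n<q$, let $\nu_n$ be the time of the first signal at a price $[k,\cdot,n']$ with $n'>n$. Let $\nu_q$ be the time at which $[k]$ is offered for the $\lceil T/2\rceil$-th time. These times are infinite if they do not occur. For $j\ne k$, let $N_j(t)$ count the signals up to time $t$ whose target is $j$ or $k$.

If $\nu_n\le T$, then $G_j\ge M_{n+1}/2$. Also $W_j(t)/W_k(t)\ge2^{-N_j(t)}$. Changing measure at $\nu_n$ gives
$$\mathbb P_k\big(\nu_n\le T,\ N_j(\nu_n)\le4x^n\big)\le2^{4x^n}\frac{2R}{M_{n+1}}\le2Re^{-x}=o(1).$$
Under model $k$, every price other than $[k]$ has gap at least $T^{-19/20}$. Hence $\mathbb P_k(\nu_q>T)\le2RT^{-1/20}=o(1)$. Finally, $\mathbb P_k(G_k>x)\le1/(4K)$. Together with (8), these bounds show that with positive probability
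$$b=k,\quad N_0\le x,\quad G_k\le x,\quad\nu_q\le T,\quad\text{and}\quad N_j(\nu_n)>4x^n\ \text{ whenever }j\neq k,\ \nu_n\le T.$$

Fix such a history, some $j\ne k$, and some $n$ with $\nu_n\le T$. Among the signals counted by $N_j(\nu_n)$, at most one occurs at a price $[k,j,n']$ with $n'>n$. Each signal outside the prices $[k,j,n']$ with $n'\ge n$ adds at least $x^{-(n-1)}$ to $G_k$, so there are at most $x^n$ of those. Hence more than $3x^n-1>x$ signals occur at $[k,j,n]$.

Applied with $n=q$, this shows that all the $\nu_n$ are finite. It then applies to every $n$. Since $N_0\le x$, each of the $q(K-1)$ prices $[k,j,n]$ is offered at or after $\sigma$. In particular, $\sigma\le T$.

At least $K-1$ runs at test prices start by time $\sigma$. The last of them has target $k$, so its price is none of the $[k,j,n]$. At least $q(K-1)$ further runs at test prices follow, and there is also a run at $[k]$. The policy therefore makes at least $(q+1)(K-1)>m$ changes, a contradiction.

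Under the original laws, every $m$-change policy thus has regret at least $x/(4K)-O(1)$ under some model. □

**Remark 3.** For $m\le K-2$ we have $\rho=\Omega(T)$. Take $K$ prices in $[1,2]$ and Bernoulli demand. Let model $k$ have revenue $\frac12+\alpha$ at the $k$-th price and $\frac12$ elsewhere, for a small fixed $\alpha$. If revenue were $\frac12$ everywhere, some price $k$ would go unused with probability at least $1/K$. This event has the same probability under model $k$, so the regret there is at least $\alpha T/K$. In contrast, offering the best price of the likeliest model has bounded regret, by (2) with $Y=(W_j/W_k)^{1/2}$.

### 4.3. Unbounded but Infrequent Price Experiments

We now let $m$ grow with $T$. The factor $m$ in Theorem 1 arises because Lemma 3 charges the whole regret of $\pi$ at every level. The following condition lets us charge it only once.

**Assumption 1.** *There is $B\ge1$ such that $\mathrm{KL}(i,j;p)\le B\,\psi_2(i,j;p)$ for all $i,j,p$.*

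This does not require the models to be separated. If all likelihood ratios are at least $\kappa$, as in the lower bound of Cheung et al., it holds with $B=8/\kappa$, because
$$\mathrm{KL}\le\int\frac{(f_i-f_j)^2}{f_j}\le2(1+\kappa^{-1/2})^2\psi_2.$$
It also holds for normal demand with a common variance and bounded means, where $\psi_2=1-e^{-\mathrm{KL}/4}$.

**Theorem 3.** *Let $m\ge K-1$ and $q=\lfloor m/(K-1)\rfloor$. Under Assumption 1, for every policy $\pi$ some $m$-change policy satisfies (1) with*
$$\rho=C\,BK^2\big((\log T)^{1/q}+\log K\big),$$
*where $C$ is an absolute constant. In particular, $(K-1)\lceil\log_2\log T\rceil$ price changes give $\rho=O(BK^2\log K)$.*

We need one more inequality, proved in Appendix A.1.

**Lemma 5.** *Under Assumption 1, in the setting of Lemma 2 and with the thresholds $\theta_n$ of Algorithm 1,*
$$\sum_{n<q}\theta_n\,\mathbb P_i(\tau(\theta_n)\le\nu)\le8\,\mathbb E_i\sum_{t\le\nu}\mathrm{KL}(i,j;P_t).$$

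*Proof of Theorem 3.* Fix $i\ne j$ and put $h_t=\mathrm{KL}(i,j;P^i_t)$. Define $a'_n$ like $a_{ijn}$, but with denominator $h_t$. Lemma 1(a) gives $h_t\le\frac B2\theta_n\psi_{\theta_n}(i,j;P^i_t)$, so $a_{ijn}\le\frac B2\theta_na'_n$.

Define $\nu_u$ as in Lemma 3, with $h_t$ in place of $\psi_t$. It no longer depends on $n$, so Lemma 5 gives
$$\sum_n\theta_n\mathbb P(a'_n>u)\le8\,\mathbb E\sum_th_t\mathbf 1\{c^i_t>uh_t\}.$$
Integrating over $u$ and using (3) yields $\sum_n\mathbb E\,a_{ijn}\le4BV$. Insert this in (7) and repeat Step 5. □

Cheung et al. asked how many price changes are needed for bounded regret, and answered the question for discriminative optimal prices. By Theorem 3, under Assumption 1, $O(\log\log T)$ changes suffice whenever bounded regret is attainable at all. This order is optimal.

**Proposition 1.** *Fix $K\ge2$ and $R\ge1$. For all large $T$, there is an instance with decreasing demand curves, Bernoulli demand and purchase probabilities in $[\frac14,\frac34]$ with the following property. Some policy has regret $O_K(1)$ under every model, but an $m$-change policy with regret at most $R$ under every model must have $m=\Omega_{K,R}(\log\log T)$.*

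The proof is in Appendix A.2.

### 4.4. Discussion on the Assumptions

The instances of Theorem 2 depend on $T$, and their information is carried by rare large orders. Neither feature is responsible for the exponent.

**Proposition 2.** *For each $K\ge2$, there is one instance with decreasing demand curves and Bernoulli demand on which some policy has bounded regret as $T\to\infty$. On this instance, for every fixed $m\ge K-1$, the minimax regret of $m$-change policies is*
$$\Omega\Big((\log T)^{1/\lfloor m/(K-1)\rfloor}\big/(\log\log T)^3\Big).$$

The proof is in Appendix A.2. One model in this instance has a completely uninformative optimal price. So bounded regret can survive without discriminative optimal prices even when the iterated-logarithm rate does not.

The policies of Cheung et al. use only the mean demand curves, whereas Algorithm 1 uses likelihoods. For sub-Gaussian noise the means suffice here as well.

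**Proposition 3.** *Suppose the seller knows only the curves $d_k$ and a number $v>0$ such that $\mathbb E_k[e^{y(X_t-d_k(P_t))}\mid\mathcal F_{t-1}]\le e^{vy^2/2}$ for all real $y$. Suppose $\pi$ has regret at most $R_k$ when demand is normal with mean $d_k$ and variance $v$. For $m\ge K-1$, one $m$-change policy has regret at most $\bar\rho R_k+r^*/T^2$ for every $k$ and every admissible noise, where $\bar\rho$ is the bound of Theorem 1.*

*Proof.* Plan with the normal models, and compute $W_k$ and $\psi_\theta$ from normal densities. Lemmas 1–3 are unchanged. Put $D=d_j(P_t)-d_k(P_t)$. For $0<s\le1$, the actual noise satisfies
$$\mathbb E_k\big[(f_j/f_k)^s(X_t\mid P_t)\,\big|\,\mathcal F_{t-1}\big]\le e^{-s(1-s)D^2/(2v)},$$
and the right side is the value under normal noise. Hence (2), (4) and Lemma 4 remain valid, and these are the only facts about real demand used in Steps 2–4. In Step 5, use the vector of worst-case regrets over admissible noises. The set $\mathcal C$ is still convex. □

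## 5. Conclusion

With $K$ demand hypotheses, a limit of $m\ge K-1$ price changes multiplies regret by $\Theta((\log T)^{1/\lfloor m/(K-1)\rfloor})$ in the worst case. Under Assumption 1, $\Theta(\log\log T)$ changes are necessary and sufficient to reduce this factor to a constant. The upper bounds hold at every horizon and require no separation between the models.

Our bounds are tight in $T$ for each $K$ and $m$, but we have not determined the best dependence of the constants on $K$. Algorithm 1 also needs the horizon and a benchmark policy as inputs. It does not address the computation of an optimal unconstrained policy.

## Appendix A: Additional Proofs of the Results in Section 4

### A.1. Proofs of Lemmas 1, 2 and 5

*Proof of Lemma 1.* (a) With $Z=f_j/f_i$, we have $\theta\psi_\theta=\mathbb E_i[\theta(1-Z^{1/\theta})]$. For each $z\ge0$, the function $\theta(1-z^{1/\theta})$ is nondecreasing in $\theta$.

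(b) Put $s=1/\theta\le1/2$. For $b\ge0$, define on $\mathbb R$
$$G(u)=(1-s)u^2+sb-|u|^{2-2s}b^s.$$
The weighted AM–GM inequality gives $G\ge0$. The function $G(u)-u^2$ is concave, because $2-2s\ge1$. Therefore
$$G(v)\le G(v)+G(2u-v)\le2G(u)+2(v-u)^2.$$
Take $v=\sqrt{f_i}$, $u=\sqrt{f_k}$ and $b=f_j$, and integrate. □

*Proof of Lemma 2.* Let $Y=(W_j/W_i)^{1/\theta}$. Let $\sigma$ be the earlier of $\nu$ and the first exit of $Y$ from $(1/e,e)$. Then
$$1-\mathbb E_iY_\sigma=\mathbb E_i\sum_{t\le\sigma}Y_{t-1}\psi_t\le e\,\mathbb E_i\sum_{t\le\nu}\psi_t.$$
Since $\mathbb E_iY_\sigma^\theta\le1$ and $\theta\ge2$, Jensen's inequality gives $\mathbb E_iY_\sigma^2\le1$. Hence $\mathbb E_i(1-Y_\sigma)^2\le2e\,\mathbb E_i\sum_{t\le\nu}\psi_t$. On $\{\tau(\theta)\le\nu\}$ we have $|1-Y_\sigma|\ge1-1/e$. Finally, $2e/(1-1/e)^2<14$. □

*Proof of Lemma 5.* Under Assumption 1 the laws are mutually absolutely continuous. Let $A_n=\{\tau(\theta_n)\le\nu\}$ and $F=\frac14\sum_n\theta_n\mathbf 1_{A_n}$. Since $\theta_{n+1}\ge2\theta_n$, we have $F\le\theta_n/2$ when $n$ is the largest index for which $A_n$ occurs. Changing measure at $\tau(\theta_n)$ gives $\mathbb P_j(A_n)\le e^{-\theta_n}\mathbb P_i(A_n)$. Therefore
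$$\mathbb E_je^F-1\le\sum_n(e^{\theta_n/2}-1)e^{-\theta_n}\mathbb P_i(A_n)\le\frac14\sum_n\mathbb P_i(A_n)\le\frac12\mathbb E_iF.$$
Let $H=\mathbb E_i\sum_{t\le\nu}\mathrm{KL}(i,j;P_t)$, the divergence between the two laws on $\mathcal F_\nu$. The Donsker–Varadhan inequality states that $\mathbb E_iF\le H+\log\mathbb E_je^F$. Hence $\mathbb E_iF\le2H$. □

### A.2. Proofs of Propositions 1 and 2

Here $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

Let $\delta_n=\exp(-2^n)$ for $n\ge0$, and let $\alpha=1/(32K)$. Take numbers $\varepsilon_n\in(0,1]$ with $\sum_n\varepsilon_n\le2$. The prices are $1$ and
$$p_{j,n}=1+\delta_n\frac{K+j}{2K}\qquad(2\le j\le K,\ n\ge0).$$
We call $(p_{j,n})_{n\ge0}$ *ladder $j$*. Demand is Bernoulli, with revenues
$$r_k(1)=\tfrac12,\qquad r_j(p_{j,n})=\tfrac12+\alpha\delta_n,\qquad r_k(p_{j,n})=\tfrac12-\alpha\varepsilon_n2^{-n}\delta_n^2\quad(k\ne j).$$

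The next price below $p_{j,n}$ is at distance at least $\delta_n/(2K)$, and its revenue differs by at most $2\alpha\delta_n$. So each $r_k$ is $\frac18$-Lipschitz, and $d_k(p)=r_k(p)/p$ is decreasing with values in $[\frac14,\frac34]$.

At $p_{j,n}$, all models other than $j$ agree. Their squared Hellinger and chi-squared divergences from model $j$ lie between $c\delta_n^2$ and $C\delta_n^2$. Under model $1$, the optimal price is $1$ and $\Delta_1(p_{j,n})=\alpha\varepsilon_n2^{-n}\delta_n^2$. Under model $j\ge2$, the optimal price is $p_{j,0}$ and every other gap is at least $c$. Put $S_j=\log(W_1/W_j)$, which moves only on ladder $j$.

**Lemma 6.** *(a) Some policy has regret at most $C$ under every model, for every $T$.*

*(b) Let $T$ be large, $N=\lfloor\log_2\log T\rfloor$ and $\varepsilon=\min_{n\le N}\varepsilon_n$. Suppose an $m$-change policy, with $m\ge K-1$, has regret at most $R$ under every model, where $R\ge1$. If $m$, $R$ and $1/\varepsilon$ are at most $\log T$, then with $q=\lfloor m/(K-1)\rfloor$,*
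$$(m+\log R)\Big(1+\frac{CR}{q\varepsilon}\Big)^q\ge c\log T.\tag{9}$$

*Proof.* (a) Choose $j\geq2$ with the smallest $S_j$. Offer $p_{j,n}$, where $n$ is the largest positive integer with $S_j\ge6\cdot2^n$, or $0$ if there is none. We bound the expected number of offers of each price using (2) with $\sigma=0$.

Under model $1$, take $Y=e^{-S_j/\theta}$ with $\theta=12\cdot2^n$. Whenever $p_{j,n}$ is offered, $Y\ge1/e$. By Lemma 1(a), $\psi_\theta\ge c2^{-n}\delta_n^2$ at this price. So it is offered at most $C2^n\delta_n^{-2}$ times in expectation, at a cost of at most $C\varepsilon_n$.

Under model $k\ge2$ there are three cases.

- When $p_{k,n}$ is offered with $n\ge1$, the process $Y=e^{S_k/2}$ is at least $\delta_n^{-3}$. The expected count is at most $C\delta_n$.
- When $p_{j,0}$ is offered with $j\ne k$, the process $Y=e^{(S_k-S_j)/2}$ is at least $1$. The expected count is at most $C$.
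- When $p_{j,n}$ is offered with $j\ne k$ and $n\ge1$, the process $Y=e^{S_k-S_j/2}$ is at least $\delta_n^{-3}$. Its conditional mean is multiplied by $1-\psi_2(1,j;P_t)$ on ladder $j$ and by $1$ elsewhere. The expected count is at most $C\delta_n$.

Summing over the prices proves (a).

(b) Let $I_j(t)$ be the sum of $\delta_n^2$ over the offers of prices $p_{j,n}$ up to time $t$. By the chi-squared bound, $e^{S_j-CI_j}$ is a supermartingale under $\mathbb P_1$. Also $\mathbb E_1\sum_te^{-S_j(t-1)}\Delta_j(P_t)=\mathrm{Regret}_j\le R$. By the inequalities of Ville and Markov, with positive $\mathbb P_1$-probability the following hold for all $j\ge2$ and $t\le T$:
$$\sum_s\Delta_1(P_s)\le4R,\qquad S_j(t)\le CI_j(t)+\log(4K),\qquad\sum_se^{-S_j(s-1)}\Delta_j(P_s)\le4KR.$$
Fix such a history. By time $t$, the price $p_{j,0}$ has been offered at most $CI_j(t)$ times. By the last two inequalities, other prices have been offered at most $CRe^{CI_j(t)}$ times. Hence
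$$\log t\le C\big(1+\log R+I_j(t)\big).\tag{10}$$

Let $t_0=\lfloor\sqrt T\rfloor$. Call a run at $p_{j,n}$ *heavy* if it adds more than $1$ to $I_j(t_0)$. A heavy run has $\delta_n^2>T^{-1/2}$, and so $n\le N$.

The longest run in the horizon is not heavy. Otherwise its cost under model $1$ would be at least $\alpha\varepsilon2^{-N}\sqrt T/(m+1)$, which exceeds $4R$ for large $T$. So there are at most $m$ heavy runs, and some ladder $j$ has at most $q$ of them.

For this $j$, let $J(t)$ be $m+\log R$ plus the contribution of heavy runs to $I_j(t)$. The other runs contribute at most $m+1$ by time $t_0$. Thus (10) gives $\log t\le CJ(t)$ for $t\le t_0$.

Consider a heavy run at $p_{j,n}$ that starts with $J=J_-$. After $\lceil\delta_n^{-2}\rceil$ of its periods, we have $\delta_n^{-2}\le t\le t_0$ and $J(t)\le J_-+2$. Hence $2^n\le CJ_-$. If the run costs $y$ under model $1$, it adds at most $y2^n/(\alpha\varepsilon)\le CyJ_-/\varepsilon$ to $J$. So it multiplies $J$ by at most $1+Cy/\varepsilon$.

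There are at most $q$ such factors, and their costs sum to at most $4R$. The AM–GM inequality and $J(t_0)\ge c\log T$ now give (9). □

*Proof of Proposition 1.* Take $\varepsilon_n=1/(N+1)$ for $n\le N$, and $\varepsilon_n=2^{-n}$ afterwards. Lemma 6(a) gives the first claim. For the second, we may assume $K-1\le m\le\log\log T$, since enlarging the budget preserves feasibility. Put $y=q/(N+1)$. For large $T$, taking logarithms in (9) gives $y\log(1+CR/y)\ge1/2$. The left side tends to $0$ with $y$. So $y$ is bounded below by a positive constant depending on $K$ and $R$. □

*Proof of Proposition 2.* Take $\varepsilon_n=(n+1)^{-2}$, which does not depend on $T$. Lemma 6(a) gives bounded regret. For an $m$-change policy, let $R$ be the larger of $1$ and its worst regret. If $R>\log T$ there is nothing to prove. Otherwise (9) gives
$$1+\frac{CR(N+1)^2}{q}\ge\Big(\frac{c\log T}{m+\log\log T}\Big)^{1/q},$$
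and the claim follows for fixed $m$ and large $T$. □
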